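# On the Complexity of Greedy Search in the Inclusion Boundary Neighbourhood

Claude

*Autonomous unpublished manuscript*

## Abstract

The inclusion boundary of an essential graph can be scanned in time $2^c$, up to a polynomial factor, where $c$ is the size of its largest undirected clique. We ask whether an algorithm with full access to the data can avoid this scan. For the BDeu score on binary data, we show that the base 2 is optimal under the strong exponential time hypothesis, both for finding the best edge removal and for finding the best edge addition. In the same setting, finding any local maximum on $n$ variables needs the exponential factor $2^n$ that suffices for a global one. For the Gaussian BIC score, we show that deciding whether greedy equivalence search, started from the empty graph with ties broken lexicographically, reaches a given score is complete for $\mathrm{P}^{\mathrm{NP}}$. The same question for the best network is in NP. These are worst-case results, proved with explicit data sets of polynomial size and with dense graphs.

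## 1 INTRODUCTION

Finding a Bayesian network structure of maximum score is hard, and the usual remedy is to settle for a local maximum. This presumes that local search is the easier task.

Auvray and Wehenkel [2002] constructed the inclusion boundary neighbourhood of an essential graph, which is also the neighbourhood of greedy equivalence search (GES) [Meek, 1997; Chickering, 2002]. They showed that each neighbour can be scored incrementally, but that the number of neighbours can be exponential in the size $c$ of the largest undirected clique. They proposed looking for approximations, and suggested that a search from the empty graph probably becomes costly only as its need for data grows.

The size of a neighbourhood is not a lower bound on the time needed to search it. An implementation may cache scores, prune candidates or exploit the form of the scoring metric. We prove lower bounds that apply to every implementation. For BDeu on binary data, the factor $2^c$ cannot be improved to $(2-\varepsilon)^c$ unless the strong exponential time hypothesis fails. For Gaussian BIC, a single run of GES can be made to answer a polynomial number of adaptively chosen NP questions. For multinomial BIC, in contrast, a standard argument confirms the suggestion about data.

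Section 2 collects the notions we need. Section 3 treats a single step and section 4 a whole run. Section 5 draws the consequences for learning, and section 6 concludes.

Earlier hardness results concern global maxima [Chickering, 1996; Chickering *et al.*, 2004]. The closest to section 3 is that of [Harviainen *et al.*, 2025], where the strong exponential time hypothesis excludes a base below 2 for global maximization of local scores supplied as input. In a different model, [Franquesa Monés *et al.*, 2026] prove that $2^{\Omega(c)}$ queries to an independence oracle are needed to verify an essential graph. Neither result bounds the cost of a greedy step on given data. That GES may evaluate exponentially many candidates is well known, and faster implementations and variants have been designed [Chickering and Meek, 2015; Ramsey *et al.*, 2017; Nazaret and Blei, 2024]. The idea of encoding a hard problem in the path of a fixed algorithm comes from work on the simplex method [Disser and Skutella, 2015; Fearnley and Savani, 2015].

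## 2 PRELIMINARIES

### 2.1 THE SEARCH SPACE

All graphs have the same set $V$ of $n$ vertices. Two DAGs are Markov equivalent if, and only if, they share their skeleton and v-structures [Verma and Pearl, 1990]. A class $[E]$ is represented by its *essential graph* $E$, which has an arrow where all DAGs of the class agree and a line on every other edge. We write $c$ for the largest number of vertices of $E$ that are pairwise joined by lines.

Our scoring metrics are constant on classes and have the form $score(D)=\sum_t f(t,pa_D(t))$. For distinct $s,t\notin P$, the *gain*

$$\Delta(s,t|P)=f(t,P\cup\{s\})-f(t,P)$$

is symmetric in $s$ and $t$.

The inclusion boundary of $E$ is $N(E)=N^+(E)\cup N^-(E)$. We use the following results of [Auvray and Wehenkel, 2002, section 4] and [Chickering, 2002].

**Lemma 2.1**

*(i) The elements of $N^+(E)$, called removals, are the classes obtained by removing one arrow from a DAG of $[E]$. Those of $N^-(E)$, called additions, are obtained by adding one arrow without creating a cycle.*

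*(ii) Every non-adjacent pair of $E$ is joined by some addition.*

*(iii) A neighbour is determined by the endpoints of the arrow and a complete set in the chordal graph formed by the lines of $E$. Whether such a choice gives a neighbour can be tested in polynomial time.*

A chordal graph with clique number $c$ has at most $n2^c$ complete sets. Hence $|N(E)|\le n^32^c$, and a best neighbour can be found in time $2^c$ times a polynomial.

A *local maximum* has no neighbour of strictly higher score. *Greedy hill-climbing* moves to a best neighbour as long as this increases the score. *GES* does so first with additions only and then with removals only. Both start from the empty graph.

### 2.2 SCORING METRICS

The data are an explicit list of $M\ge2$ records. For $S\subseteq V$, an *$S$-cell* is a maximal non-empty group of records that agree on $S$.

Let $(x)_\nu=x(x+1)\cdots(x+\nu-1)$, and fix a rational $\alpha>0$. For binary variables, the *BDeu* score with equivalent sample size $\alpha$ is given by $f(t,P)=g(P\cup\{t\})-g(P)$, where

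$$g(S)=\sum_{S\text{-cells }C}\ln\,(\alpha2^{-|S|})_{|C|}.$$

For rational data with a positive definite empirical covariance matrix $\Sigma$, let

$$\sigma_{st|P}=\Sigma_{st}-\Sigma_{sP}\Sigma_{PP}^{-1}\Sigma_{Pt},\qquad \rho(s,t|P)=\frac{\sigma_{st|P}}{\sqrt{\sigma_{ss|P}\,\sigma_{tt|P}}}.$$

Up to a constant, the *Gaussian BIC* score is given by $f(t,P)=-\frac M2\ln\sigma_{tt|P}-\frac{|P|}2\ln M$. Its gain is (see e.g. [Nandy *et al.*, 2018])

$$\Delta(s,t|P)=G(\rho(s,t|P)),\qquad G(\rho)=-\tfrac M2\ln(1-\rho^2)-\tfrac12\ln M. \tag{1}$$

This increases with $|\rho|$ and changes sign at $|\rho|=\tau$, where $\tau=(1-M^{-1/M})^{1/2}$.

For both metrics, $\exp(2\,score)$ is a rational number computable in polynomial time, so scores can be compared exactly. A threshold $\omega$ is specified by the rational number $e^{2\omega}$.

### 2.3 COMPLEXITY NOTIONS

The *strong exponential time hypothesis* (SETH) states that for every $\varepsilon>0$ there is a $k$ such that satisfiability of $k$-CNF formulas on $r$ variables cannot be decided in time $O((2-\varepsilon)^r)$ [Impagliazzo and Paturi, 2001].

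A set $Y$ *splits* a set $S$ if it meets $S$ without containing it. The *$k$-set splitting* problem asks whether one $Y$ splits every member of a given family of sets of size at most $k$ on $r$ elements. It is NP-complete for $k\ge3$. The next theorem is from [Cygan *et al.*, 2016].

**Theorem 2.2** *Under SETH, for every $\varepsilon>0$ there is a $k$ such that $k$-set splitting cannot be decided in time $O((2-\varepsilon)^r)$.*

The class $\mathrm{P}^{\mathrm{NP}}$ consists of the problems decidable in polynomial time with an NP oracle. Completeness refers to many-one reductions. The next theorem is from [Krentel, 1988].

**Theorem 2.3** *It is $\mathrm{P}^{\mathrm{NP}}$-complete to decide whether a Boolean formula is satisfiable and has its last variable true in its lexicographically greatest satisfying assignment.*

The formula may be assumed to be a satisfiable 4-CNF. Indeed, append a variable for each gate and then a copy of the original last variable, which gives a 3-CNF. Then prepend a variable $x_0$, add the literal $\neg x_0$ to every clause, and add the clauses $x_0\vee\neg x$ for all other variables $x$.

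## 3 THE COST OF ONE STEP

In this section the variables are binary and the score is BDeu. Constants may depend on $\alpha$ and $k$. We write $H$ and $I$ for empirical entropy and mutual information, which do not change when the data are replicated.

**Lemma 3.1** *Take $M_0^6$ copies of a data set with $M_0\ge n$ records. Then, uniformly in $s,t$ and $P$,*

$$\Delta(s,t|P)=M_0^7\,I(s;t|P)+O(M_0^2).$$

**Proof.** Let $M=M_0^7$. For $1\le\nu\le M$ we have $(x)_\nu=x(\nu-1)!\prod_{j=1}^{\nu-1}(1+x/j)$, so

$$0\le\ln(x)_\nu-\ln\big(x(\nu-1)!\big)\le x(1+\ln M). \tag{2}$$

For $\alpha2^{-n}\le x\le\alpha$, Stirling's formula then gives $\ln(x)_\nu=\nu\ln\nu-\nu+O(n+\ln M)$. Every set $S$ has at most $M_0$ cells. Hence $g(S)=M\ln M-M-MH(S)+O(M_0^2)$. The gain is $g(P\cup\{s,t\})+g(P)-g(P\cup\{s\})-g(P\cup\{t\})$, and the result follows. ∎

### 3.1 REMOVAL OF AN EDGE

Let $\varphi$ be a $k$-CNF formula with $m$ distinct clauses on a set $X$ of $r$ variables, where no clause mentions a variable twice. We build data whose conditional independences are the satisfying assignments of $\varphi$.

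Let $V=X\cup Z\cup\{a,b\}$ with $|Z|=\lceil2\log_2(r+m)\rceil$, so that $n=r+O(\log r)$. A set $P\subseteq X\cup Z$ is a *solution* if $Z\subseteq P$ and $\varphi$ holds when exactly the variables of $P\cap X$ are true.

The *tag* of a record is its restriction to $Z$. Choose three tags at pairwise Hamming distance at least 3. Let $o_1,o_2,o_3$ be the records that carry them and are 0 elsewhere. Give each clause a tag of its own, at distance at least 2 from those three. This is possible for large $r$. Write $o^S$ for the record $o$ with the variables of $S$ flipped. We define four blocks of records.

- $B_0$ has the following records for each clause, with positive variables $X^+$ and negated variables $X^-$. For every $u\in\{0,1\}$ and $w\in\{0,1\}^{X^-}$, take the tag of the clause, give $a$ and all of $X^+$ the value $u$, and give $X^-$ the values $w$. Set $b=u+\sum_x w_x \bmod 2$, and set the rest of $X$ to 0.
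- $B_1$ consists of $o_1$ and the records $o_1^{\{z,a,b\}}$ for $z\in Z$.
- $B_2$ consists of $o_2$ and the records $o_2^{\{v\}}$ for $v\ne b$.
- $B_3$ consists of $o_3$ and the records $o_3^{\{v\}}$ for $v\ne a$.

Let $d=O(r+m)$ be the total number of these records and $L=d^2+1$. The data set $\mathbf D_0$ contains $B_0,B_1,B_2,B_3$ with multiplicities $1,L,L^3,L^4$. Let $M_0$ be its size, and let $\mathbf D$ consist of $M_0^6$ copies of $\mathbf D_0$. For fixed $k$, the size of $\mathbf D$ is polynomial in $r$.

Each $P$-cell has a $2\times2$ table of counts for $(s,t)$. We have $I(s;t|P)=0$ if, and only if, all these tables are singular.

**Lemma 3.2** *In $\mathbf D_0$, $I(s;t|P)=0$ if, and only if, $\{s,t\}=\{a,b\}$ and $P$ is a solution. In that case every table has a zero row, a zero column or four equal entries.*

**Proof.** The table of a cell is $T=T_0+LT_1+L^3T_2+L^4T_3$, where $T_j$ counts the records of $B_j$. Expand $\det T$ as a polynomial in $L$. Its coefficients are integers whose absolute values sum to at most $d^2<L$. So $\det T=0$ only if all coefficients vanish. Since $\{0,1,3,4\}$ contains no three-term arithmetic progression, each $\det T_j$ is one of the coefficients. A non-singular table in one block therefore implies $I(s;t|P)>0$.

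Suppose that $b\notin\{s,t\}$. In $B_2$, the cell of $o_2$ contains $o_2$, $o_2^{\{s\}}$ and $o_2^{\{t\}}$, but no record with both $s$ and $t$ flipped. Its table has exactly one zero and is non-singular. If $a\notin\{s,t\}$, the same argument applies to $B_3$.

Now let $\{s,t\}=\{a,b\}$. If $Z\not\subseteq P$, the cell of $o_1$ in $B_1$ has a diagonal table with two positive entries. Suppose thus that $Z\subseteq P$. Every cell then lies in a single block, and every cell of $B_0$ belongs to a single clause. In each cell of $B_1$, $B_2$ or $B_3$, one of $a$ and $b$ is constant. For a clause there are three cases.

- If $P$ meets $X^+$, then $a$ is constant in each cell.
- If $P\cap X^+=\emptyset$ and $X^-\not\subseteq P$, then $u$ and the parity of $w$ are independent and uniform in each cell. The table has four equal entries.
- If $P\cap X^+=\emptyset$ and $X^-\subseteq P$, then each cell has two records, which differ in both $a$ and $b$. The table is non-singular.

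The third case occurs exactly when the clause is false. ∎

**Lemma 3.3** *For large $r$, the gain $\Delta(s,t|P)$ on $\mathbf D$ is negative if $\{s,t\}=\{a,b\}$ and $P$ is a solution, and positive otherwise.*

**Proof.** Suppose that a cell of $\mathbf D_0$ of size $\nu$ has a non-singular table. Its determinant is a non-zero integer, so a joint frequency in the cell differs from the product of its marginals by at least $\nu^{-2}$. By Pinsker's inequality,

$$I(s;t|P)\ge(\nu/M_0)\cdot2\nu^{-4}\ge2M_0^{-4}.$$

Lemma 3.1 gives $\Delta\ge2M_0^3-O(M_0^2)>0$.

By lemma 3.2, it remains to consider $\Delta(a,b|P)$ for a solution $P$. Let $\theta=\alpha2^{-|P|}\le\alpha(r+m)^{-2}$. A cell of $\mathbf D$ with table $(\nu_{ij})$ contributes the logarithm of

$$\frac{(\theta)_{\nu_{++}}\prod_{i,j}(\theta/4)_{\nu_{ij}}}{\prod_i(\theta/2)_{\nu_{i+}}\prod_j(\theta/2)_{\nu_{+j}}},$$

where $+$ denotes summation over an index. Replace each factor $(x)_\nu$ with $\nu\ge1$ by $x(\nu-1)!$. By (2), this lowers the logarithm by at most $2\theta(1+\ln M)$.

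The new ratio is 1 if the table has one non-zero entry. It is $1/2$ if the table has exactly two, in the same row or column. For four entries equal to $\nu$, Vandermonde's identity bounds it by

$$\frac{\theta}{4\nu}\binom{4\nu}{2\nu}\binom{2\nu}{\nu}^{-2}\le\frac{\theta(2\nu+1)}{4\nu}\le1.$$

There are at most $d$ cells. The cell of $o_2$ has ratio $1/2$, because it contains $o_2^{\{a\}}$ and $b$ is constant in it. Hence $\Delta\le-\ln2+2d\theta(1+\ln M)$, and the last term tends to 0. ∎

For $P\subseteq V\setminus\{a,b\}$, take a complete DAG whose ordering begins with $P,a,b$, and remove $a\to b$. Let $E_P$ be the resulting essential graph.

**Theorem 3.4** *Let $r$ be large. If $\varphi$ is unsatisfiable, the only local maximum for $\mathbf D$ is the complete graph. Otherwise the local maxima are exactly the graphs $E_P$ for which $P$ is a solution.*

**Proof.** By lemmas 2.1(ii) and 3.3, all pairs other than $\{a,b\}$ are adjacent in a local maximum, and removing the edge of such a pair always lowers the score. If $\{a,b\}$ is the only non-adjacent pair of a DAG, its v-structures are given by the common children of $a$ and $b$. Its essential graph is thus some $E_P$. The only addition to $E_P$ is the complete graph, whose score exceeds that of $E_P$ by $\Delta(a,b|P)$. Lemma 3.3 gives the sign of this difference. ∎

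### 3.2 ADDITION OF AN EDGE

Let $S_1,\dots,S_m$ be distinct non-empty sets of size at most $k$, whose union $X$ has $r$ elements. Again let $V=X\cup Z\cup\{a,b\}$. We take $|Z|=O(\log r)$ large enough to provide $2m+1$ tags of even weight at least 4, which we call *remote*. The base data consist of the following groups. Variables of $X$ that are not mentioned equal 0, and no remote tag is shared by two groups.

1. With the zero tag, the two records with $a=b$. With each tag of weight one, the two records with $a\ne b$.
2. With a remote tag, the two records with $a=b$.
3. For each $j$, with a remote tag, the four records in which all of $S_j$ has a common value $u$ and $b=a+u\bmod2$.
4. For each $j$, with a remote tag, all assignments of $S_j$, with $a$ and $b$ both equal to the parity of the assignment.

There are $M_0\ge n$ records, and we take $M_0^6$ copies of them. Let $E$ be the essential graph that is complete on $V\setminus\{a\}$ and has $a$ isolated.

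**Theorem 3.5** *For large $r$, whether some set splits all the $S_j$ can be decided in polynomial time from any best element of $N^-(E)$.*

**Proof.** An addition to $E$ joins $a$ to a vertex $t$, and creates the v-structures $a\to t\leftarrow p$ for $p$ in an arbitrary set $P\subseteq V\setminus\{a,t\}$. Its gain is $\Delta(a,t|P)$. Call $(t,P)$ *perfect* if $a$ is balanced in each $P$-cell and constant in each $(P\cup\{t\})$-cell. We have

$$\ln2-I(a;t|P)=\big(\ln2-H(a|P)\big)+H(a|P\cup\{t\}).$$

This is 0 for a perfect pair. An unbalanced $P$-cell adds at least $1/(2M_0^2)$ to the first term, by Pinsker's inequality. A $(P\cup\{t\})$-cell in which $a$ varies adds at least $(\ln2)/M_0$ to the second. By lemma 3.1, if a perfect pair exists then every best addition is perfect. Since perfection is easy to test, it suffices to show that a perfect pair exists exactly when the family can be split.

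If $Y\subseteq X$ splits every $S_j$, then $(b,Z\cup Y)$ is perfect, as one checks for each tag separately.

Conversely, let $(t,P)$ be perfect. For each $v\in Z\cup\{b\}$, item 1 has two records that differ exactly in $a$ and $v$. Hence $Z\cup\{b\}\subseteq P\cup\{t\}$. If $t\ne b$, then $P$ contains $b$ and all of $Z$ but at most one variable. The tag of item 2 is at distance at least 2 from all others, so each of its records is alone in its $P$-cell of the base data. This contradicts balance. Thus $t=b$ and $Z\subseteq P$.

If $P\cap S_j=\emptyset$, the records of item 3 with $(a,u)=(0,0)$ and $(1,1)$ agree on $P\cup\{b\}$, which is impossible. If $S_j\subseteq P$, each record of item 4 for $j$ is alone in its $P$-cell, which is also impossible. So $P\cap X$ splits every $S_j$. ∎

### 3.3 THE LOWER BOUND

**Theorem 3.6** *Consider BDeu with a fixed rational $\alpha>0$ on binary data, and the following tasks:*

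*(i) given $E$, decide whether some element of $N^+(E)$ has a higher score;*

*(ii) given $E$, find a best element of $N^-(E)$;*

*(iii) find any local maximum.*

*All three are NP-hard. Under SETH, for every $\varepsilon\in(0,1)$, no algorithm solves (i) or (ii) in time $(2-\varepsilon)^c(nM)^{O(1)}$, and none solves (iii) in time $(2-\varepsilon)^nM^{O(1)}$.*

**Proof.** By theorem 3.4, task (i) at the complete graph decides the satisfiability of $\varphi$, and so does task (iii). By theorem 3.5, task (ii) decides $k$-set splitting. For each fixed $k$, both constructions take polynomial time and have $c\le n=r+O(\log r)$. Taking $k=3$ gives NP-hardness. An algorithm with the stated running time would solve the source problem in time $O((2-\varepsilon/2)^r)$ for every $k$, contrary to SETH or theorem 2.2. ∎

All three bounds are tight. Tasks (i) and (ii) take time $2^c(nM)^{O(1)}$ by lemma 2.1. For (iii), dynamic programming finds even a global maximum in time $2^n(nM)^{O(1)}$ [Silander and Myllymäki, 2006].

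## 4 THE COST OF A WHOLE RUN

We now use Gaussian BIC. The search will first build a large undirected clique, and then attach outside vertices to it one at a time. Each attachment selects a parent set within the clique, and thereby solves an optimization problem. Its v-structures orient part of the clique, which passes the solution on to the next attachment.

### 4.1 CONSTRUCTION OF THE DATA

There are $r$ *stages*. Stage $i$ has a set $W_i$ of Boolean variables and a list $U_i$ of conjunctions of literals over $W_{i-1}\cup W_i$, with $W_0=\emptyset$. No conjunction mentions a variable twice, and at least one conjunction of $U_i$ involves only $W_i$. Every variable and every entry of a list is a vertex. With two more vertices $a_i,b_i$ per stage, let

$$K_i=W_i\cup U_i\cup\{b_i\},\qquad K=\bigcup_iK_i,\qquad K_{>i}=\bigcup_{j>i}K_j,$$

and $V=K\cup\{a_1,\dots,a_r\}$.

A set $P\subseteq V$ is read as the assignment that makes exactly the variables in $P$ true. For a conjunction $u$, let $h_u(P)$ be 1 minus twice its number of false literals. This odd integer can be written as

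$$h_u(P)=\beta_u+\sum_{p\in P}A_{up}.$$

Here $\beta_u=h_u(\emptyset)$, and $A_{uw}=A_{wu}$ is $2$ if $w$ occurs positively in $u$ and $-2$ if it occurs negatively. All other entries of $A$ are 0. The objective of stage $i$ is

$$Q_i(P)=\sum_{u\in P\cap U_i}h_u(P)-|P\cap K_{>i}|.$$

Let $\delta$ be the largest power of two not exceeding $n^{-C}$, where $C$ is a sufficiently large absolute constant. We write $\tilde O(x)$ for a quantity of absolute value at most $n^{C_0}x$, where $C_0$ is an absolute constant independent of $C$. Thus $\tilde O(\delta)$ can be made as small as we wish.

Let $M=\delta^{-20}$, which determines $\tau$. Let $\eta$ be the power of two with $2\eta<\tau\le4\eta$. Since $\tau\sim\delta^{10}\sqrt{\ln M}$, we have $\delta^{10}\le\eta\le\delta^9$. Finally, let $\lambda_1,\dots,\lambda_r\in[1,5]$ be multiples of $\delta^6$, to be chosen later. The symmetric matrix $\Sigma$ has unit diagonal and the following other entries.

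| Pair | Entry |
|---|---|
| $b_i$ and $u\in U_i$ | $-\beta_u\delta^5$ |
| any other pair $s,t\in K$ | $A_{st}\delta^2+\delta^3$ |
| $a_i$ and $b_i$ | $\lambda_i\eta$ |
| $a_i$ and $u\in U_i$ | $\eta$ |
| $a_i$ and $t\in K_{>i}$ | $\eta\delta^2$ |
| all remaining pairs | $0$ |

It is diagonally dominant, hence positive definite.

**Lemma 4.1** *One can construct in polynomial time $M$ records with entries $\pm1$, mean zero and empirical covariance $\Sigma$.*

**Proof.** Let $n'$ be the power of two in $(n,2n]$. Any $n$ non-constant columns of the Sylvester–Hadamard matrix of order $n'$ form a block of $n'$ records with mean zero and identity covariance. Replacing column $t$ by plus or minus column $s$ changes the covariance of $s$ and $t$ to $\pm1$ and changes no other covariance.

The entries of $\Sigma$ are multiples of $\delta^{16}$, hence of $n'/M$. For each pair $\{s,t\}$, take $|\Sigma_{st}|M/n'$ modified blocks with the sign of $\Sigma_{st}$. Since the $|\Sigma_{st}|$ sum to less than 1 over all pairs, we can complete the data with unmodified blocks. ∎

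**Lemma 4.2** *For every conditioning set $P$:*

*(i) $|\rho(s,t|P)|\ge\delta^5/2$ for $s,t\in K$;*

*(ii) $\rho(a_i,b_i|P)=\eta\big(\lambda_i+\delta^5Q_i(P)+\tilde O(\delta^6)\big)$;*

*(iii) $|\rho(a_i,t|P)|<2\eta$ for $t\ne b_i$.*

**Proof.** The matrix $R=\Sigma_{PP}-\mathrm{Id}$ has entries $O(\delta^2)$. The Neumann series gives $\Sigma_{PP}^{-1}=\mathrm{Id}-R+\tilde O(\delta^4)$ entrywise. In particular $\sigma_{st|P}=\Sigma_{st}+\tilde O(\delta^4)$ for all $s,t\notin P$, including $s=t$. This proves (i) for the pairs in the second row of the table, since they have $|\Sigma_{st}|\ge\delta^3$.

The off-diagonal entries in row $a_i$ are $O(\eta)$. So $\sigma_{a_it|P}=\Sigma_{a_it}+\tilde O(\eta\delta^2)$, which proves (iii).

Now let $b=b_i\notin P$ and $\gamma=\Sigma_{PP}^{-1}\Sigma_{Pb}$. The off-diagonal entries in row $b$ are $\tilde O(\delta^3)$. For $u\in U_i$ and $p\ne u,b$, the table gives $\Sigma_{up}\Sigma_{pb}=A_{up}\delta^5+\tilde O(\delta^6)$. Hence

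$$\Sigma_{ub}-\sum_{p\in P\setminus\{u\}}\Sigma_{up}\Sigma_{pb}=-\delta^5h_u(P)+\tilde O(\delta^6).$$

Up to $\tilde O(\delta^7)$, the left side equals $\sigma_{ub|P}$ if $u\notin P$, and $\gamma_u$ if $u\in P$. The first case completes (i), because $h_u(P)$ is odd.

For $t\in P\cap K_{>i}$ we have $\gamma_t=\delta^3+\tilde O(\delta^5)$. Therefore

$$\sigma_{a_ib|P}=\lambda_i\eta-\eta\sum_{u\in P\cap U_i}\gamma_u-\eta\delta^2\sum_{t\in P\cap K_{>i}}\gamma_t=\eta\big(\lambda_i+\delta^5Q_i(P)+\tilde O(\delta^6)\big).$$

The conditional variances of $a_i$ and $b$ are both $1+\tilde O(\delta^6)$, which gives (ii). ∎

A single stage already gives a counterpart of theorem 3.6, without the sharp exponent.

**Corollary 4.3** *Finding any local maximum of Gaussian BIC is NP-hard.*

**Proof.** Take one stage, with $W_1$ the variables of a 3-CNF formula with $m$ clauses. For each clause, put in $U_1$ the conjunctions describing the assignments of its variables that satisfy it. Then $\max Q_1$ is the largest number of clauses that can hold together. Choose $\lambda_1$ within $\delta^6$ of $\tau/\eta-\delta^5(m-\frac12)$.

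By lemma 4.2, the gain of an edge at $a_1$ is positive if its other endpoint is $b_1$ and $Q_1(P)=m$, and negative otherwise. So if the formula is unsatisfiable, $a_1$ is isolated in every local maximum.

Suppose that it is satisfiable. By lemmas 2.1(ii) and 4.2(i), $K$ is complete in every local maximum. If $a_1$ were isolated, every subset of $K\setminus\{b_1\}$ would be the parent set of $b_1$ in some DAG of the class, and some addition would increase the score. ∎

### 4.2 THE PATH OF THE SEARCH

From now on $\lambda_i=5-i\delta$. Let $E_0$ be the essential graph that is complete on $K$ and has no other edge.

**Lemma 4.4** *Under any tie-breaking rule, GES and greedy hill-climbing first reach $E_0$ by additions. They then add $a_1\to b_1,\dots,a_r\to b_r$ in this order, and stop. The set $P_i$ of parents of $b_i$ in $K$ maximizes $Q_i$ subject to*

$$F_i\subseteq P\subseteq K\setminus\{b_i\}, \tag{3}$$

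*where $F_1=\emptyset$ and $F_i=P_{i-1}\cup\{b_{i-1}\}$ for $i>1$.*

**Proof.** By (1), additions are ranked by $|\rho|$. Whatever the conditioning sets, lemma 4.2 ranks the pairs within $K$ first, followed by $\{a_1,b_1\},\dots,\{a_r,b_r\}$ in this order. All these pairs have $|\rho|>4\eta\ge\tau$, and all others have $|\rho|<2\eta<\tau$. By lemma 2.1(ii), exactly the listed pairs are joined, in the stated order, and no removal ever increases the score.

We prove the last claim by induction on $i$, together with $P_i\ne\emptyset$ and $P_i\cap K_{>i}=\emptyset$. Before stage $i$, the v-structures are $a_j\to b_j\leftarrow t$ for $j<i$ and $t\in P_j$. These $P_j$ are non-empty. So the DAGs of the current class are exactly those that contain the arrows $a_j\to b_j$ and order $K$ linearly with $P_j$ as the set of predecessors of $b_j$, for all $j<i$.

These conditions only constrain the initial segment $F_i$ of the ordering, and $b_i\notin F_i$. Adding $a_i\to b_i$ therefore offers precisely the conditioning sets (3). Adding $b_i\to a_i$ offers the empty set, for which $Q_i=0$.

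By induction, $F_i$ is disjoint from $K_i\cup K_{>i}$. The maximum of $Q_i$ over (3) is thus at least 1: add to $F_i$ a conjunction of $U_i$ over $W_i$, together with its positive variables. Since $Q_i$ takes integer values, lemma 4.2(ii) shows that the search selects a maximizer $P_i$ over (3). It is non-empty. It also avoids $K_{>i}$, since deleting such a vertex would preserve (3) and increase $Q_i$. ∎

### 4.3 THE COMPLETENESS THEOREM

**Theorem 4.5** *Given a data set with positive definite covariance and a threshold $\omega$, deciding whether GES with Gaussian BIC and lexicographic tie-breaking ends with a score of at least $\omega$ is $\mathrm{P}^{\mathrm{NP}}$-complete. So is deciding whether its output contains a given arrow.*

*Hardness holds for every tie-breaking rule, and also for greedy hill-climbing. It holds on data with entries $\pm1$ on which the search never removes an edge.*

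**Proof.** GES makes at most $n(n-1)$ moves. A neighbour is certified by the two DAGs of lemma 2.1(i), and $\exp(2\,score)$ is a rational number of polynomial length. With an NP oracle, binary search finds the best score among the allowed moves, and prefix search finds the first neighbour attaining it. Both problems are thus in $\mathrm{P}^{\mathrm{NP}}$.

For hardness, let $\varphi$ be a satisfiable 4-CNF formula on $r$ variables, and let $x^*$ be its lexicographically greatest satisfying assignment. Let $W_i=\{w_{i1},\dots,w_{ir}\}$ and

$$\psi_i=\varphi(W_i)\wedge\bigwedge_{j<i}(\neg w_{i-1,j}\vee w_{ij}).$$

Let $m_i$ be the number of clauses of $\psi_i$. Put $\kappa_i=1$ for $i<r$ and $\kappa_r=r$. For each clause of $\psi_i$ and each assignment of its variables that satisfies it, $U_i$ contains $2\kappa_i$ copies of the conjunction describing that assignment. It also contains $\kappa_i$ copies of the single literal $w_{ii}$.

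We have $h_u=1$ for a true conjunction and $h_u\le-1$ for a false one. A maximizer of $Q_i$ over (3) therefore contains exactly the true conjunctions of $U_i$. Its value is

$$\kappa_i\big(2\cdot\#\{\text{true clauses of }\psi_i\}+[w_{ii}\in P]\big).$$

We claim that $P_i$ assigns $x_j^*$ to $w_{ij}$ for all $j\le i$, and that

$$Q_i(P_i)=\kappa_i(2m_i+x_i^*). \tag{4}$$

Assume the claim for the earlier stages. Keeping the assignment of $P_{i-1}$ on $W_{i-1}$ and using $x^*$ on $W_i$ is allowed by (3), satisfies $\psi_i$ and attains the value (4). Hence $P_i$ satisfies all of $\psi_i$, and its assignment $y$ on $W_i$ has $y_i\ge x_i^*$. Since $P_i\supseteq P_{i-1}$, the two-literal clauses give $y_j\ge x_j^*$ for $j<i$. But $y$ satisfies $\varphi$, so it is not lexicographically greater than $x^*$. Thus $y_j=x_j^*$ for $j\le i$, which proves the claim.

It follows that the output contains the arrow $w_{rr}\to b_r$ if, and only if, $x_r^*=1$.

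To read the same bit from the score, put $q_i=2m_i$ for $i<r$ and $q_r=2rm_r+r-\frac12$. Define

$$\omega=score(E_0)+\sum_iG\big(\eta(\lambda_i+\delta^5q_i)\big).$$

The number $e^{2\omega}$ is rational and computable in polynomial time. For $\rho=\eta(5+\tilde O(\delta))$ we have $G'(\rho)=M\rho/(1-\rho^2)=5M\eta(1+\tilde O(\delta))$. By lemma 4.2(ii), equation (4) and the mean value theorem, the final score minus $\omega$ is

$$5M\eta^2\delta^5\Big(\sum_{i<r}x_i^*+rx_r^*-r+\tfrac12+\tilde O(\delta)\Big).$$

This is positive if $x_r^*=1$ and negative otherwise. Theorem 2.3 completes the proof. ∎

Whether *some* DAG has a score of at least $\omega$ is a question in NP. If the same question about the output of GES were in NP, we would have $\mathrm{P}^{\mathrm{NP}}=\mathrm{NP}$. This gives the following corollary.

**Corollary 4.6** *Unless $\mathrm{NP}=\mathrm{coNP}$, the statement that GES with Gaussian BIC reaches a given score has, in general, no certificate that can be checked in polynomial time.*

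## 5 CONSEQUENCES FOR LEARNING

Consider first an approximation of the neighbourhood that returns an improving element of $N(E)$ whenever there is one, however small its gain. It decides whether $E$ is a local maximum. By theorem 3.4, it is subject for BDeu to the lower bounds of theorem 3.6(i). Changing the starting point or the order of the moves does not help, since theorem 3.6(iii) and corollary 4.3 concern every local maximum. Unless $\mathrm P=\mathrm{NP}$, a polynomial-time method for either score must give up local optimality on some data. The polynomial guarantee of [Chickering and Meek, 2015], for example, assumes a large sample from a structure of bounded complexity.

Consider next the suggestion that a costly search needs a large sample. It fails for both of our metrics. On the data of section 3.1 with $\varphi$ unsatisfiable, the search reaches the complete graph. On those of section 4, it reaches a graph with $c\ge3n/4$. In both cases $M$ is polynomial in $n$.

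The suggestion is correct for *multinomial BIC*. If each variable $v$ has $k_v\ge2$ states, the gain of this score is

$$\Delta(s,t|P)=M\,I(s;t|P)-\tfrac12(k_s-1)(k_t-1)\Big(\prod_{p\in P}k_p\Big)\ln M.$$

The usual argument for bounding parent sets (see [de Campos and Ji, 2011]) applies to it.

**Theorem 5.1** *For multinomial BIC, every essential graph $E$ reached from the empty graph by moves that increase the score satisfies $|N(E)|\le8n^3M$.*

**Proof.** We have $I(s;t|P)\le\ln k_s\le(k_s-1)\ln2$. An addition with positive gain thus has $2^{|P|}<2M$, and the head of the new arrow has at most $\log_2M+2$ parents. The largest number of parents is the same for equivalent DAGs [Chickering, 1995], and removals do not increase it. A complete set of $c$ vertices contains one with at least $c-1$ parents. Hence $2^c\le8M$. ∎

With this score, GES makes a number of score evaluations that is polynomial in $n$ and $M$.

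## 6 CONCLUSION

For BDeu on binary data and under SETH, the enumeration of Auvray and Wehenkel has the best possible base of the exponential in $c$, and a local maximum has the same worst-case exponent as a global one. For Gaussian BIC, predicting the result of GES is $\mathrm{P}^{\mathrm{NP}}$-complete.

Our instances are dense and their sample sizes are polynomials of high degree, so they do not describe the behaviour of the search on typical sparse models. We have not determined whether the base 2 is also optimal for Gaussian BIC, nor whether theorem 4.5 holds for BDeu.
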